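# A SHORT PROOF OF THE INFORMATION REQUIRED FOR PROBABILISTIC INFERENCE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Assessing the distributions in a probabilistic model is expensive, and a particular question often involves only a few of them. An influence diagram lets the analyst find those few from the graph, before any numbers are collected. Shachter [1985] gave formulae for them in his theorem on sufficient information to perform inference. The theorem has two halves: the listed information determines the answer, and none of it can be omitted on the strength of the graph alone.

The aim of this paper is a short, direct proof of both halves. The first follows from one pass through the nodes, with at most one application of Bayes' Theorem at each. The second follows from one family of diagrams, in which the posterior odds of two events are a product with one freely chosen factor for each required distribution.

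Shachter's argument follows an arc reversal procedure and records what that procedure consults. To show that every method needs the same information, Geiger, Verma and Pearl [1989] attach a dummy parent to each node and invoke the soundness and completeness of d-separation. The Bayes-ball proof of Shachter [1998] rests on the same theory. Much of the work on this route lies in completeness. Geiger and Pearl [1988] prove it by choosing an active path with the fewest head-to-head nodes, joining those nodes to the evidence, and showing by rerouting that the joining paths are disjoint. They then verify a Gaussian model on the resulting subgraph by determinants. Meek [1995] treats multinomial models.

The main simplification here is to replace that reduction and construction by an explicit example on the whole graph. It needs no notion of active path and no extremal choice of subgraph. Imposing a constraint through an observed node is a familiar device (Pearl [1988]), but we have not seen this example before. For sufficiency we claim only a direct arrangement of known ideas. The underlying factorization is that of Lauritzen, Dawid, Larsen and Leimer [1990], and the ordered updating is ordinary Bayesian filtering. Forré [2021] and Fritz and Klingler [2023] use disintegration of kernels to prove soundness of d-separation without densities.

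Section 2 fixes the notation, and Section 3 defines the required sets. Section 4 computes the answer from them, and Section 5 constructs the example. These are combined into the theorem in Section 6, and Section 7 concludes.

## 2. BASIC FRAMEWORK

Let $G$ be an acyclic directed graph on a finite set $N$. Node $i$ carries a variable $x_i$ with sample space $\Omega_i$. For $S\subset N$, write $x_S$ and $\Omega_S$ for the corresponding vector and product space. The <u>direct predecessors</u> of nodes in $S$ form the set $C(S)$, and their <u>direct successors</u> form $C^{-1}(S)$. The <u>weak predecessors</u> $W(S)$ are the nodes with a directed path, possibly of length zero, into $S$.

An <u>influence diagram</u> on $G$ gives each node a probability kernel $\pi_i(dx_i|x_{C(i)})$. The joint distribution is the product of these kernels, taken in any order in which every node follows its predecessors.

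We assume either that the sample spaces are standard Borel, or that each $\pi_i$ has a jointly measurable density with respect to a $\sigma$-finite measure on $\Omega_i$. The second case is the setting of Shachter's calculations. The assumption is used only to apply Bayes' Theorem with a parameter $u$:

> Given kernels $\rho(dz|u)$ and $\pi(dy|z,u)$, there are kernels $\sigma$ and $\rho'$ such that, for every $u$,
> $$\rho(dz|u)\,\pi(dy|z,u)=\sigma(dy|u)\,\rho'(dz|y,u). \tag{1}$$

When $y$ and $z$ range over standard Borel spaces, this is the disintegration theorem for kernels (Kallenberg [2017, Chapter 1]; Forré [2021, Section 2.7]). When $\pi$ has a density $p$, take $\sigma$ to be the marginal of $y$, and obtain $\rho'$ by normalizing $p(y|z,u)\rho(dz|u)$. Where the normalizing constant is zero or infinite, set $\rho'=\rho$.

## 3. PROBABILISTIC INFERENCE

Fix subsets $J$ and $K$ of $N$, which may overlap, and put $W=W(J\cup K)$. The problem is to compute $P\{f(x_J)|x_K\}$ for a measurable function $f$.

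Shachter's algorithm builds a set $R$, initially empty. As long as $W\setminus(K\cup R)$ contains a node of
$$J\cup C(R)\cup C^{-1}(R)\cup C\big(K\cap C^{-1}(R)\big), \tag{2}$$
one such node is added to $R$. From the final set $R$, define
$$N_\pi=R\cup\big(K\cap C^{-1}(R)\big),\qquad N_\Omega=C(N_\pi)\setminus N_\pi,\qquad E=(N_\pi\cup N_\Omega)\setminus R .$$
Thus $N_\pi$ and all its direct predecessors lie in $R\cup E$.

<u>Proposition</u>. Closure.

(a) $J\subset R\cup K$.

(b) $E\subset K$.

(c) Every direct successor of $R$ that lies in $W$ belongs to $N_\pi$.

<u>Proof</u>:
The set (2) equals $J\cup C(N_\pi)\cup C^{-1}(R)$. When the algorithm stops, all of its members in $W$ lie in $R\cup K$. This gives (a) and (c). Since $N_\pi\subset W$, we have $C(N_\pi)\subset W$ and hence $C(N_\pi)\subset R\cup K$. Also $N_\pi\subset R\cup K$, which gives (b). □

## 4. SOLUTION PROCEDURE

Number the nodes so that each follows its predecessors and $W=\{1,\ldots,m\}$. This is possible because $C(W)\subset W$, and the numbering depends only on $G$, $J$ and $K$.

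<u>Proposition</u>. Forward Pass.
From the distributions of the nodes in $N_\pi$ and the sample spaces of the nodes in $N_\pi\cup N_\Omega$, one can construct a kernel $\rho$ such that
$$P\{dx_K,dx_R\}=P\{dx_K\}\,\rho(dx_R|x_E),$$
whatever the other sample spaces and distributions may be.

<u>Proof</u>:
Let $V=N\setminus R$, and write $S_t=S\cap\{1,\ldots,t\}$ for any set $S$. For $t=0,\ldots,m$ we construct, from the stated information, a kernel $\rho_t$ satisfying
$$P\{dx_1,\ldots,dx_t\}=P\{dx_{V_t}\}\,\rho_t(dx_{R_t}|x_{E_t}). \tag{3}$$
The case $t=0$ is trivial. Given $\rho_{t-1}$, the left side of (3) equals
$$P\{dx_{V_{t-1}}\}\;\rho_{t-1}(dx_{R_{t-1}}|x_{E_{t-1}})\;\pi_t(dx_t|x_{C(t)}).$$
There are three cases.

- If $t\notin N_\pi$, then by (c) the kernel $\pi_t$ does not involve $x_R$. Move it to the left of $\rho_{t-1}$ by Fubini's Theorem, and keep $\rho_t=\rho_{t-1}$.
- If $t\in R$, then $C(t)\subset R_{t-1}\cup E_{t-1}$. Take $\rho_t=\rho_{t-1}\pi_t$.
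- If $t\in N_\pi\setminus R$, then $t\in E$ and again $C(t)\subset R_{t-1}\cup E_{t-1}$. Use (1) to write $\rho_{t-1}\pi_t=\sigma(dx_t|x_{E_{t-1}})\,\rho_t(dx_{R_t}|x_{E_t})$.

In each case the factors to the left of $\rho_t$ form a distribution for $x_{V_t}$. Integrating out $x_{R_t}$ identifies it as $P\{dx_{V_t}\}$, which proves (3).

Finally, $R_m=R$ and $E\subset K\subset V_m$. Take $\rho=\rho_m$ and integrate out the variables in $V_m\setminus K$. □

For discrete variables this is the familiar rule that $P\{x_R|x_K\}$ is proportional to $\prod_{i\in N_\pi}\pi_i(x_i|x_{C(i)})$.

## 5. AGREEMENT DIAGRAMS

We now build diagrams on $G$ in which every factor of that product is visible in the answer. The idea is to use the value $0$ as an error signal, which is raised by any disagreement in $R$ and passed down to $J\cup K$.

Let every sample space be $\{-1,0,1\}$. Each node outside $N_\pi$ ignores its predecessors and is uniformly distributed.

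For $i\in N_\pi$, call $F(i)=\{i\}\cup C(i)$ the <u>family</u> of $i$. It lies in $R\cup E$ and contains at least one node of $R$. Say that the family <u>agrees on</u> $s\in\{-1,1\}$ if $x_r=s$ for every $r\in F(i)\cap R$. Choose arbitrary weights $w_i(s,x_{F(i)\cap E})$ in $(0,\tfrac12]$, and for $x_i\ne0$ define
$$\pi_i(x_i|x_{C(i)})=\begin{cases}w_i(s,x_{F(i)\cap E})&\text{if the family agrees on } s,\\[2pt] 0&\text{if it agrees on neither sign.}\end{cases}$$
The two nonzero values receive total probability at most one, and the remainder goes to $x_i=0$. We call the result an <u>agreement diagram</u>.

Let $A_s$ be the event that $x_j=s$ for every $j\in J\setminus K$.

<u>Proposition</u>. Product of Weights.
In an agreement diagram, for $s\in\{-1,1\}$ and $y\in\{-1,1\}^K$,
$$P\{A_s,\ x_K=y\}=3^{-|K\setminus N_\pi|}\prod_{i\in N_\pi}w_i(s,y_{F(i)\cap E}). \tag{4}$$

<u>Proof</u>:
Take an outcome $x$ of positive probability in the event on the left. By construction, the family of $i\in N_\pi$ agrees on some sign whenever $x_i\neq0$.

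First, no node of $N_\pi$ has value $0$. Otherwise let $r$ be the last one that does. Since $r\notin J\cup K$, it lies in $R$ and has a direct successor $i\in W$. By (c), $i\in N_\pi$, and $x_i\ne0$ by the choice of $r$. So the family of $i$ agrees on a sign, contradicting $x_r=0$.

Hence the family of every node in $N_\pi$ agrees on a sign. By (2), each node added to $R$ either belongs to $J\setminus K$ or shares one of these families with a node added earlier. By induction along the algorithm, $x_r=s$ for all $r\in R$.

Conversely, $x_R=(s,\ldots,s)$ implies $A_s$ by (a). The left side of (4) is therefore the probability of the single configuration $x_R=(s,\ldots,s)$, $x_K=y$. Each node of $N_\pi$ contributes its weight, each node of $K\setminus N_\pi$ contributes $\tfrac13$, and the remaining nodes sum out. □

## 6. INFORMATION REQUIRED

As in Shachter [1985], necessity is judged from the graph. A piece of information is necessary if it affects the answer for some choice of the function $f$, the sample spaces and the distributions.

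<u>Theorem</u>. Sufficient Information to Perform Inference.

(i) For every measurable $f$, the distributions $\pi_i$ for $i\in N_\pi$ and the sample spaces $\Omega_i$ for $i\in N_\pi\cup N_\Omega$ determine a version of $P\{f(x_J)|x_K\}$. Apart from the arguments of $f$ itself, no other variable enters it.

(ii) For each $i\in N_\pi$, there are two diagrams on $G$ that differ only in $\pi_i$ and give different distributions $P\{x_{J\setminus K}|x_K=y\}$, at some $y$ of positive probability in both.

(iii) For each $k\in E$, and in particular for each $k\in N_\Omega$, there is a diagram on $G$ in which two values of $y$, of positive probability and differing only in $y_k$, give different distributions $P\{x_{J\setminus K}|x_K=y\}$.

<u>Proof</u>:
By (a), $f(x_J)$ is a function of $x_R$ and $x_{J\cap K}$. The forward pass therefore gives, for every measurable set $B$,
$$P\{f(x_J)\in B\,|\,x_K\}=\int 1_B\big(f(x_J)\big)\,\rho(dx_R|x_E)\qquad\text{almost surely.}$$
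This proves (i).

In an agreement diagram, (4) shows that every $y\in\{-1,1\}^K$ has positive probability and that
$$\frac{P\{A_1|x_K=y\}}{P\{A_{-1}|x_K=y\}}=\prod_{i\in N_\pi}\frac{w_i(1,y_{F(i)\cap E})}{w_i(-1,y_{F(i)\cap E})}.$$
Start with all weights equal to $\tfrac12$, so that these odds are $1$.

For (ii), lower $w_i(1,\cdot)$ to $\tfrac14$. This changes only $\pi_i$, and the odds become $\tfrac12$.

For (iii), choose $i\in N_\pi$ with $k\in F(i)$, and lower $w_i(1,\cdot)$ to $\tfrac14$ only where $x_k=-1$. The odds are then $1$ when $y_k=1$ and $\tfrac12$ when $y_k=-1$. □

The proviso about the arguments of $f$ in (i) matters only when $J$ meets $K$, and it is implicit in the original statement. For example, if $J=K=\{1\}$, then $N_\pi$ and $N_\Omega$ are empty, but $f$ must still be evaluated at the observed $x_1$.

<u>Corollary</u>. Nodes to be Ignored.
Every node outside $R\cup K$ may be ignored, and no node of $R$ may be. If $K$ is empty, then $R=W(J)$.

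<u>Proof</u>:
The first statement follows from (i) and (ii), since $J\cup N_\pi\cup N_\Omega\subset R\cup K$ and $R\subset N_\pi$. If $K$ is empty, then $J\cup C(R)\subset R\subset W(J)$, so $R=W(J)$. □

## 7. CONCLUSIONS

Both halves of the theorem can be read from the rule that generates $R$. Because the rule has stopped, the conditional distribution of $x_R$ can be updated without consulting any distribution outside $N_\pi$. Because each node of $R$ was reached from $J$ by that rule, agreement spreads from $J$ through all of $R$, and every distribution in $N_\pi$ appears in the odds. Neither argument uses arc reversal or d-separation.

The example uses three values per variable. This settles the theorem, which concerns what can be inferred from the graph before sample spaces are chosen. The same construction does not address variants in which the variables are required to be binary or some nodes are declared deterministic.
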